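# Do Violation Proportions Add Up? Combining Relaxations of Causal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural sensitivity analysis measures the failure of an assumption by the proportion of the population exempted from it. For assumptions about individual units, these proportions obey the union bound. This paper asks what replaces the union bound for independence assumptions. Suppose the conditional independence statements defining a directed acyclic graph fail for proportions that sum to $s$. I show that they all hold on one subpopulation whose complement has size $O(s^{1/w})$, where $w$ is the width of a partial order read off the graph. The exponent is optimal for every graph, and $w\ge2$ whenever two statements are nontrivial. The bound is uniform in the supports of the variables in any clique, and the clique condition is necessary. Width also determines the minimax rate for estimating the proportion of a population to which a graph applies. The results give sharp square-root laws for propensity score adjustment and sequential ignorability. They also show that one identification strategy, applied to the same data, can have robustness value $\varepsilon$ or $\varepsilon^T$ depending on how its assumptions are grouped.

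## 1 Introduction

A research design usually rests on several assumptions, and researchers defend them one at a time. Consider a study of a campaign that contacts voters in ten waves. The analyst assumes that contact in each wave is unconfounded given the voter's history. Pressed on this, she might concede that in each wave a few voters were targeted using unrecorded information. If the concession covers $0.1\%$ of voters per wave, it seems to follow that the whole design is valid for $99\%$ of them.

Duarte (2026) gives such concessions a formal meaning. An individual-level assumption, such as the absence of defiers, is relaxed by bounding the share of units that violate it. A population-level assumption, such as unconfoundedness, is required to hold only within a latent component of weight at least $1-\theta$. With several assumptions, the analyst can give each its own component or require one component to satisfy all of them. For individual-level assumptions, Duarte relates the two options by inclusion–exclusion. No such relation is given for population-level assumptions.

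The difficulty is that independence can be lost when units are removed. Two assumptions may each hold on a large subpopulation and both fail on the intersection. This raises the question studied here: *if each assumption holds for most of the population, for how much of the population do they hold together?* In the campaign example, the share to be set aside can exceed $25\%$, even if nine waves are exactly unconfounded and the tenth fails for less than $0.03\%$ of voters.

This paper makes two main contributions. First, Section 4.3 determines the optimal exponent of the conversion for every directed acyclic graph (DAG), and characterizes which variables may have arbitrarily large supports. Second, Section 4.4 finds the minimax rate for estimating the joint violation proportion. Section 5 applies the theory to three standard designs. All proofs are in the appendices.

## 2 Related Literature

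The closest work is Duarte (2026, Section 4.3.3 and Appendix B.5), which extends the mixture model of Bonvini and Kennedy (2022) to general constraints and to multiple selectors. Other analyses of several assumptions, such as Masten and Poirier (2020) and Leavitt, Bowers and Miratrix (2026), study how an estimand responds to a vector of sensitivity parameters. My question concerns the relation between the parameters themselves, so the answer applies to every estimand.

The smallest proportion that must be exempted from a model is the mixture index of fit of Rudas, Clogg and Lindsay (1994). Reiczigel et al. (2018) study the bias of its estimator, and Pearson and Lladser (2020) compute it for independent binary variables. I know of no earlier result on how this index behaves under conjunction of assumptions, or on its minimax rate for graphical models.

The paper also relates to approximate implication between independence statements (Kenig and Suciu, 2020). When violations are measured by conditional mutual information, Kenig (2021) proves that the violation of any d-separation statement is at most the sum of the violations of the statements defining the graph. Total variation and squared Hellinger distance also have subadditivity properties on Bayesian networks (Daskalakis and Pan, 2017). Violation proportions turn out to admit no linear bound.

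Several proof devices are borrowed. The upper bound combines Dilworth's (1950) theorem, an iterated Hölder inequality in the manner of Loomis and Whitney (1949), inverse probability weights for dynamic regimes (Murphy, van der Laan and Robins, 2001), and a penalty argument from the theory of error bounds (Ioffe, 1979). The lower bounds use a parity perturbation, as in Kenig (2021), and the diagonal example familiar from communication complexity (Kushilevitz and Nisan, 1997).

## 3 Preliminaries

### 3.1 Notation

Let $X=(X_1,\dots,X_d)$ be finite-valued, with law $P$. Each $X_v$ is a function of a unit's generalized principal stratum (Duarte et al., 2024). It may be an observed variable, a disturbance, or a whole vector of potential outcomes. Inequalities between measures are cellwise, and $|M|$ is the total mass of $M$.

Let $G$ be a DAG on $V=\{1,\dots,d\}$, numbered so that parents precede children. The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The graph encodes the assumptions
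$$C_v:\quad X_v\perp\!\!\!\perp X_{\{1,\dots,v-1\}\setminus \mathrm{pa}(v)}\mid X_{\mathrm{pa}(v)},\qquad v\in V.$$
Their conjunction $C_G$ holds for a law $Q$ exactly when $Q(x)=\prod_v q_v(x_v\mid x_{\mathrm{pa}(v)})$ for some probability kernels $q_v$. A *Markov measure* is a measure $mQ$ with such a $Q$ and $0\le m\le1$. The Markov measures form a compact set.

The statement $C_v$ is trivial if all predecessors of $v$ are its parents. Throughout, I assume that $C_d$ is nontrivial, since otherwise the last vertex can be dropped. Write $G^-$ for $G$ with vertex $d$ deleted.

### 3.2 Violation proportions

**Definition 1 (Violation proportion).** For a constraint $C$, let $\rho_C(P)$ be the minimum of $1-|M|$ over measures $M\le P$ that are zero or proportional to a law satisfying $C$.

The minimum exists because all constraints considered here are closed. It equals the smallest value of $P(H=1)$ over binary selectors $H$ such that $C$ holds given $H=0$. Indeed, a selector gives $M(x)=P(X=x,H=0)$. Conversely, given $M$, assign $H=0$ with probability $M(X)/P(X)$. This leaves the law of the strata unchanged.

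Abbreviate $\rho_v=\rho_{C_v}(P)$ and $\rho_G=\rho_{C_G}(P)$. If $\mathcal V$ is an event determined by $X$, write $\rho_{G,\mathcal V}$ for the violation proportion of the constraint "$C_G$ holds and $\mathcal V$ has probability zero." For example, $\mathcal V$ may consist of the defiers and the units violating an exclusion restriction.

## 4 Theory for Combining Relaxations

### 4.1 Separate and Joint Sensitivity Problems

Fix the observed distribution, an estimand, and any retained restrictions on the population.

**Definition 2 (Separate and joint analyses).** The set $g_{\rm sep}(\theta)$ contains the values of the estimand over compatible populations with $\rho_v\le\theta$ for every $v$. The set $g_{\rm joint}(\theta)$ contains its values over compatible populations with $\rho_G\le\theta$.

These are Duarte's sensitivity functions with one selector per assumption and with a single selector. They coincide at $\theta=0$, where I assume they are nonempty. The robustness values $\theta^\star_{\rm sep}$ and $\theta^\star_{\rm joint}$ are the infima of the $\theta$ at which the respective set is neither entirely positive nor entirely negative. They equal one if there is no such $\theta$.

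### 4.2 The Width of a Graph

**Definition 3 (Width).** Write $u\prec v$ if $\mathrm{fa}(u)\subsetneq\mathrm{fa}(v)$, or equivalently if $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$. The *width* $w(G)$ is the largest number of pairwise incomparable vertices.

Dilworth's theorem states that a finite partial order of width $w$ can be partitioned into $w$ chains. A DAG has width one exactly when it is complete. The edgeless graph has width $d$, and the path $1\to\dots\to d$ has width $d-1$. The instrumental variable graph $Z\to A\to Y$, with a confounder $U$ of $A$ and $Y$, has width two, with chains $Z\prec A$ and $U\prec Y$.

A *clique* is a set of pairwise adjacent vertices. Let $N(G)$ be the minimum, over cliques $K$, of the product of the support sizes of the variables outside $K$. Define
$$\omega_G(s)=w\,N^{1-1/w}\,s^{1/w},\qquad w=w(G),\quad N=N(G).$$

### 4.3 Converting Separate into Joint Relaxations

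The following theorem replaces the union bound.

**Theorem 1 (Combining relaxations).** Let $s=\sum_v\rho_v$. For every law $P$:

(i) $\ \max_v\rho_v\le\rho_G\le\omega_{G^-}(s)$.

(ii) For every event $\mathcal V$ determined by $X$, $\ \rho_{G,\mathcal V}\le\omega_G\big(s+P(\mathcal V)\big)$.

Part (i) also bounds the violation proportion of every d-separation statement of $G$. Part (ii) allows individual-level restrictions to be included. For example, the mixture representation in Duarte (2026, Corollary 2) concerns violation events that depend on one canonical disturbance. Part (ii), applied to the edgeless graph on $k\ge2$ independent disturbances, covers any violation event of probability $\theta$. It gives an unrestricted component of weight $O(\theta^{1/k})$.

**Corollary 1 (Sensitivity functions and robustness values).** Let $J$ be the number of nontrivial statements $C_v$. For every estimand and observed distribution,
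$$g_{\rm joint}(\theta)\subseteq g_{\rm sep}(\theta)\subseteq g_{\rm joint}\big(\min\{1,\omega_{G^-}(J\theta)\}\big),
\qquad
\theta^\star_{\rm sep}\le\theta^\star_{\rm joint}\le\omega_{G^-}(J\theta^\star_{\rm sep}).$$

Both exponents in Theorem 1 are optimal for every graph, already with binary variables.

**Theorem 2 (Sharpness).** There are constants $c,c'>0$, depending only on $d$, such that for every $\varepsilon\in(0,1/2]$ each of the following holds for some law on $\{0,1\}^d$.

(i) $\rho_v=0$ for $v<d$ and $\rho_d\le c'\varepsilon^{w(G^-)}$, but $\rho_G\ge c\varepsilon$.

(ii) $C_G$ holds exactly and an event $\mathcal V$ has probability at most $\varepsilon^{w(G)}$, but $\rho_{G,\mathcal V}\ge c\varepsilon$.

(iii) Every d-separation statement of $G$ has violation proportion at most $c'\varepsilon^{\lceil w(G)/2\rceil}$, but $\rho_G\ge c\varepsilon$.

If $J\ge2$, then $G^-$ is not complete, so $w(G^-)\ge2$. Thus **no DAG with two nontrivial defining statements satisfies a union bound, even up to a constant factor.** Part (iii) shows that, when $w(G)\ge3$, separately defending every implied independence statement does not restore one.

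These are worst-case statements, and rare cells drive them. If every cell has probability at least $\mu$, then $\rho_G\le s/\mu$ (Appendix A.3). That bound deteriorates as covariates and outcomes are measured more finely. Theorem 1(i), in contrast, does not depend on the support of $X_d$ or on the supports within a clique. The next result shows that this freedom cannot be extended.

**Theorem 3 (Unrestricted supports).** Fix $U\subseteq V\setminus\{d\}$. Let the variables in $U\cup\{d\}$ have arbitrary finite supports, and let the others be binary. Over all such laws, $\sup\{\rho_G:\sum_v\rho_v\le s\}$ tends to zero as $s\downarrow0$ if and only if $U$ is a clique. If $U$ is not a clique, the supremum is at least $1/5$ for every $s>0$.

### 4.4 Statistical Inference

Suppose now that $X$ is observed. With no other retained restrictions, $\rho_G(P)$ is the smallest $\theta$ at which the joint problem is feasible, so it is the point where the sensitivity curve begins. Let $h^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$.

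**Theorem 4 (Continuity and minimax rate).** For all laws $P,P'$,
$$|\rho_G(P)-\rho_G(P')|\le\omega_G\big(h^2(P,P')\big).$$
Suppose every variable has at least two possible values, and let $D$ be the number of cells. For $n$ independent observations,
$$c\,n^{-1/w(G)}\le\inf_{\hat\rho}\sup_P\mathbb E_P|\hat\rho-\rho_G(P)|\le\omega_G(D/n),$$
where $c>0$ depends only on $d$. The plug-in estimator satisfies the upper bound. The interval $\rho_G(\hat P_n)\pm\omega_G\big(D/(\alpha n)\big)$ has coverage at least $1-\alpha$ for every $P$ and $n$.

For fixed supports, the minimax rate is therefore $n^{-1/w(G)}$. Uniform root-$n$ estimation is possible exactly when $w(G)=2$. For mutual independence in a $d$-way table, the rate is $n^{-1/d}$, and no bias correction can improve it.

The upper bounds also hold when some variables are hidden, with $\rho_G$ minimized over all laws that have the observed margin. In particular, the point where the curve begins is uniformly root-$n$ estimable in the discrete instrumental variable model.

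## 5 Combining Relaxations in Standard Scenarios

In this section, $R$ denotes the vector of potential outcomes.

### 5.1 Propensity Scores

Rosenbaum and Rubin (1983) show that unconfoundedness given covariates $L$ implies unconfoundedness given the propensity score $e(L)$, the vector of treatment probabilities. Bonvini and Kennedy (2022) observe that the proportion of confounded units depends on the adjustment variables. The next result measures how much it can grow when $L$ is replaced by $e(L)$.

**Proposition 1.** Let $A$ take $k+1\ge2$ values. If $A\perp\!\!\!\perp R\mid L$ has violation proportion at most $\theta$, then $A\perp\!\!\!\perp R\mid e(L)$ has violation proportion at most $2\sqrt{(k+1)\theta}$, whatever the supports of $L$ and $R$. For every $\theta\le1/(4k)$, the latter proportion can be at least $\frac14\sqrt{k\theta}$.

### 5.2 Time-Varying Treatments

Consider binary treatments $A_1,\dots,A_T$, with $T\ge2$, each preceded by covariates $L_t$. Sequential ignorability consists of the statements
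$$A_t\perp\!\!\!\perp R\mid L_1,A_1,\dots,A_{t-1},L_t,\qquad t=1,\dots,T.$$

**Proposition 2.** If these statements have violation proportions summing to at most $\theta$, then their conjunction has violation proportion at most $2\sqrt{2^{T-1}\theta}$, whatever the supports of the covariates and outcomes. Put $k=2^{T-1}-1$. For every $0<\theta\le1/(4k)$, the joint proportion can be at least $\frac34\sqrt{k\theta}$, with the first $T-1$ statements holding exactly.

This determines the dependence on both $T$ and $\theta$ up to an absolute constant. The campaign example is the case $T=10$ and $\theta=1/2044$.

The exponent changes if treatment is assumed to depend only on the current covariate, so that $\mathrm{pa}(A_t)=\{L_t\}$. Then $R,A_1,\dots,A_{T-1}$ are pairwise incomparable and $w(G^-)=T$. The optimal exponent falls from $1/2$ to $1/T$.

### 5.3 Factorial Designs

The gap also appears in robustness values. Let $A=(A_1,\dots,A_T)$ be binary treatments, and let the outcome be binary. Let $G$ be the edgeless graph on $(A_1,\dots,A_T,R)$, which states that the treatments are independently randomized. The estimand is $\tau=\mathbb E[Y(\mathbf 1)-Y(\mathbf 0)]$.

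**Proposition 3.** Suppose the observed treatments are independent Bernoulli($\varepsilon$) variables, with $0<\varepsilon\le1/2$, and the observed outcome is $Y=A_1\cdots A_T$. Then
$$\theta^\star_{\rm sep}=\varepsilon^T,\qquad\theta^\star_{\rm joint}=\varepsilon .$$

Here $w(G^-)=T$, so the exponent in Corollary 1 is attained. With ten fair coins, the robustness values are about $0.1\%$ and $50\%$. The entire difference comes from requiring the treatments to be mutually independent within the unconfounded component. Their independence holds exactly in the data and plays no part in identifying $\tau$.

## 6 Conclusion

Violation proportions for independence assumptions combine through a root whose degree is a width of the graph. A joint robustness value can therefore be far larger than the separate violations needed to overturn a conclusion. A reported robustness value should state which assumptions share a selector.

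The exponents in Theorems 1 and 4 are optimal, but I do not claim that the constants are optimal for general graphs. Two cases remain open. When all d-separation statements are relaxed separately, the results place the reciprocal of the optimal exponent between $\lceil w(G)/2\rceil$ and $w(G^-)$. With hidden variables, I have proved only the upper bound on the estimation rate.

## Appendix A. General Theory

The goal is to push a Markov measure below a given function while losing little mass. To first order, this is a linear program whose dual ranges over all laws with prescribed conditional probability tables. Lemma 1 controls those laws, Lemma 2 applies duality, and Lemma 3 passes from infinitesimal to finite changes.

In A.1 and A.2, the graph is any DAG of width $w\ge2$, $K$ is a clique, and $N$ is the number of configurations of $X_{V\setminus K}$.

### A.1 Laws with prescribed conditional tables

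**Lemma 1.** Let $Q=\prod_vq_v$. Let $\nu$ be a law supported within the support of $Q$ such that
$$\nu(x_{\mathrm{fa}(v)})=q_v(x_v\mid x_{\mathrm{pa}(v)})\,\nu(x_{\mathrm{pa}(v)})\quad\text{for all }v,x.\tag{1}$$
Then
$$\sum_{x:\,Q(x)>0}\nu(x)^{w/(w-1)}\,Q(x)^{-1/(w-1)}\le N .$$

For the edgeless graph on two vertices, this is the classical bound on mean square contingency (Cramér, 1946).

*Proof.* Partition $V$ into chains $\Gamma_1,\dots,\Gamma_w$. Define
$$T_i(x)=\frac{\nu(x)}{\prod_{v\in\Gamma_i}q_v(x_v\mid x_{\mathrm{pa}(v)})},$$
with $T_i(x)=0$ when $\nu(x)=0$. The sum in the lemma equals $\sum_x\prod_iT_i(x)^{1/(w-1)}$. Fix $x_{V\setminus K}=b$. It suffices to show that the sum over $x_K$ is at most one.

Write $K=\{u_1<\dots<u_k\}$ and $y_j=x_{u_j}$. Set $T_i^{(k)}(y_1,\dots,y_k)=T_i(b,y)$. For $j=k,\dots,1$, define functions of $(y_1,\dots,y_{j-1})$ by
$$T_i^{(j-1)}=\begin{cases}\max_{y_j}T_i^{(j)},&u_j\in\Gamma_i,\\[2pt] \sum_{y_j}T_i^{(j)},&u_j\notin\Gamma_i.\end{cases}$$
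Exactly one chain contains $u_j$. Bound that chain's factor by its maximum, and apply Hölder's inequality to the other $w-1$ factors. This gives
$$\sum_{y_j}\prod_i\big(T_i^{(j)}\big)^{1/(w-1)}\le\prod_i\big(T_i^{(j-1)}\big)^{1/(w-1)}.$$
After iterating, it remains to prove that $T_i^{(0)}\le1$ for each $i$.

For each $u_j\in\Gamma_i$, choose a maximizing $y_j$ as a function of $y_1,\dots,y_{j-1}$. Then $T_i^{(0)}$ is the sum of $T_i(b,y)$ over the $y$ that follow these rules. Because $K$ is a clique, $u_1,\dots,u_{j-1}$ are parents of $u_j$. Each rule therefore has the form $x_v=r_v(x_{\mathrm{pa}(v)})$. For $v\in\Gamma_i\setminus K$, put $r_v\equiv b_v$. Dropping the restrictions $x_v=b_v$ for $v\notin K\cup\Gamma_i$ can only increase the sum, so
$$T_i^{(0)}\le\mathbb E_\nu\prod_{v\in\Gamma_i}W_v,\qquad W_v=\frac{\mathbf 1\{X_v=r_v(X_{\mathrm{pa}(v)})\}}{q_v(X_v\mid X_{\mathrm{pa}(v)})}.$$
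By (1), $\mathbb E_\nu[W_v\mid X_{\mathrm{pa}(v)}]\le1$. If $v$ is the top element of the chain, all the other factors are functions of $X_{\mathrm{pa}(v)}$, by the definition of $\prec$. Removing $W_v$ therefore does not decrease the expectation. Repeating this down the chain gives $T_i^{(0)}\le1$. ∎

### A.2 Fitting a Markov measure below a function

**Lemma 2.** Let $Q=\prod_vq_v$, and let $f\ge0$ on the support of $Q$. There are a number $a$ and functions $\varphi_v(x_{\mathrm{fa}(v)})$ such that:

- $0\le a\le N^{1-1/w}(\mathbb E_Qf^w)^{1/w}$;
- $\sum_{x_v}q_v(x_v\mid x_{\mathrm{pa}(v)})\varphi_v(x_{\mathrm{fa}(v)})=0$ for every $v$ and $x_{\mathrm{pa}(v)}$;
- $a+\sum_v\varphi_v\ge f$ on the support of $Q$.

*Proof.* Maximize $\mathbb E_\nu f$ over the laws $\nu$ in Lemma 1. This linear program is bounded, and $\nu=Q$ is feasible. Let $a\ge0$ be its value. Write $\nu f=(Q^{1/w}f)(\nu Q^{-1/w})$. Hölder's inequality and Lemma 1 give the stated bound on $a$.

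By linear programming duality, there are multipliers $\lambda_v(x_{\mathrm{fa}(v)})$ for the constraints (1) such that, on the support of $Q$,
$$a+\sum_v\Big[\lambda_v(x_{\mathrm{fa}(v)})-\sum_{z}q_v(z\mid x_{\mathrm{pa}(v)})\,\lambda_v(z,x_{\mathrm{pa}(v)})\Big]\ge f(x).$$
Take $\varphi_v$ to be the expression in brackets. ∎

For nonnegative functions $M$ and $p$, define
$$\Delta(M,p)=\sum_x\big(\sqrt{M(x)}-\sqrt{p(x)}\big)_+^2 .$$
Termwise comparison gives $\Delta(M,p)\le\sum_x(M(x)-p(x))_+$.

**Lemma 3.** For every Markov measure $M$ and every $p\ge0$, there is a Markov measure $M'\le p$ with
$$|M'|\ge|M|-wN^{1-1/w}\Delta(M,p)^{1/w}.$$

*Proof.* Fix $\Lambda>wN^{1-1/w}$. Let $M'=mQ$, with $Q=\prod_vq_v$, maximize
$$\Phi(M')=|M'|-\Lambda\,\Delta(M',p)^{1/w}$$
over the compact set of Markov measures. I show that $\Delta:=\Delta(M',p)$ is zero.

Suppose $\Delta>0$, so that $m>0$. On the support of $Q$, put $f=(1-\sqrt{p/M'})_+$. Then $0\le f\le1$, and so $\mathbb E_Qf^w\le\mathbb E_Qf^2=\Delta/m$. Take $a$ and $\varphi_v$ from Lemma 2. Since $m\le1$, we have $ma\le N^{1-1/w}\Delta^{1/w}$.

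For small $t>0$, each $q_v(1-t\varphi_v)$ is a probability kernel. Hence
$$M_t=m(1-ta)\prod_vq_v\,(1-t\varphi_v)$$
is a Markov measure of mass $m-tma$. It vanishes off the support of $Q$. On that support,
$$\sqrt{M_t}=\sqrt{M'}\Big(1-\tfrac t2\big(a+\textstyle\sum_v\varphi_v\big)\Big)+O(t^2)\le\sqrt{M'}-\tfrac t2\big(\sqrt{M'}-\sqrt p\big)_++O(t^2).$$
Therefore $\Delta(M_t,p)\le(1-t)\Delta+O(t^2)$, and
$$\Phi(M_t)-\Phi(M')\ge t\,\Delta^{1/w}\big(\Lambda/w-N^{1-1/w}\big)-O(t^2).$$
This is positive for small $t$, which contradicts maximality.

Thus $M'\le p$, and $|M'|=\Phi(M')\ge\Phi(M)$. The Markov measures below $p$ form a compact set, so letting $\Lambda\downarrow wN^{1-1/w}$ proves the lemma. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Since $C_G$ implies each $C_v$, we have $\rho_v\le\rho_G$.

For each $v$, take a measure attaining $\rho_v$ and marginalize it to $X_1,\dots,X_v$. The result has the form
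$$p_v(x_{<v})\,q_v(x_v\mid x_{\mathrm{pa}(v)})\le P(x_{\le v}),$$
where $p_v\le P_{<v}$ and $|p_v|=1-\rho_v$. Put $Q_v=\prod_{u\le v}q_u$ and $e_v=\sum(Q_v-P_{\le v})_+$, with $Q_0=1$ and $e_0=0$. Then
$$e_v\le\sum(Q_{v-1}q_v-p_vq_v)_+=\sum(Q_{v-1}-p_v)_+\le e_{v-1}+\rho_v .$$
By induction,
$$e_d\le\sum(Q_{d-1}-p_d)_+\le s.\tag{2}$$

*Part (i).* If $w(G^-)\ge2$, apply Lemma 3 on $G^-$ with $M=Q_{d-1}$ and $p=p_d$. By (2), this gives a Markov measure $M'\le p_d$ of mass at least $1-\omega_{G^-}(s)$. If $w(G^-)=1$, then $G^-$ is complete and $M'=p_d$ has the same properties. In both cases, $M'q_d$ is a Markov measure for $G$ that lies below $P$ and has mass $|M'|$.

*Part (ii).* The graph $G$ is not complete, so $w(G)\ge2$. Apply Lemma 3 on $G$ with $M=Q_d$ and $p=P\mathbf 1_{\mathcal V^c}$. By (2), $\Delta(M,p)\le s+P(\mathcal V)$. ∎

If every cell of $P$ has probability at least $\mu$, then (2) gives $Q_d\le(1+s/\mu)P$. This proves the bound $\rho_G\le s/\mu$ stated in Section 4.3.

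The inclusions in Corollary 1 follow by applying part (i) to each compatible population. The inequalities for robustness values follow by taking infima, since $\omega_{G^-}$ is continuous and increasing and $\omega_{G^-}(J)\ge1$. ∎

## Appendix B. Sharpness

### B.1 A cell that is costly to remove

Let all variables be binary, and let $I$ be a set of $k$ pairwise incomparable vertices. For $v\in I$, set $q_v(1\mid\mathbf 1)=\varepsilon$ and $q_v(0\mid\mathbf 1)=1-\varepsilon$, where $\mathbf 1$ is the all-ones parent configuration. For a root, this is its only row. Set every other entry of every kernel to $1/2$. Let $Q_\varepsilon=\prod_vq_v$. Its smallest cell probability is
$$q_*=Q_\varepsilon(\mathbf 1)=2^{k-d}\varepsilon^k .$$

**Lemma 4.** There is $c>0$, depending only on $d$, with the following property. If a Markov measure $M$ satisfies $M(\mathbf 1)=0$ and $M(x_{\mathrm{fa}(v)})\le Q_\varepsilon(x_{\mathrm{fa}(v)})$ for all $v$ and $x$, then $1-|M|\ge c\varepsilon$.

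*Proof.* There are finitely many choices of $G$ and $I$ for each $d$, so fix them. Suppose the claim fails. Then there is a sequence of values $\varepsilon\in(0,1/2]$ and measures $M=(1-\delta)\prod_vq'_v$ satisfying the hypotheses with $\delta/\varepsilon\to0$. I show by induction on $v$ that, along this sequence, $q'_v\ge(1-o(1))q_v$ in every entry.

The induction hypothesis for the earlier vertices gives $M(x_{\mathrm{pa}(v)})\ge(1-o(1))Q_\varepsilon(x_{\mathrm{pa}(v)})>0$. Domination of the family margin then gives $q'_v\le(1+o(1))q_v$. Rows sum to one, so $q'_v\ge q_v-o(1)$. This proves the claim for all entries of $q_v$ that are at least $1/2$.

The remaining entry is $q_v(1\mid\mathbf 1)$ for $v\in I$. Consider the cell that equals one on $\mathrm{fa}(v)$ and zero elsewhere. No other member of $I$ has its family inside $\mathrm{fa}(v)$, so all other factors at this cell are at least $1/2$. Hence $Q_\varepsilon(\mathbf 1_{\mathrm{fa}(v)})\ge2^{-d}\varepsilon$. The differences between the family margins of $Q_\varepsilon$ and $M$ are nonnegative and sum to $\delta$. Therefore
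$$q'_v(1\mid\mathbf 1)=\frac{M(\mathbf 1_{\mathrm{fa}(v)})}{M(\mathbf 1_{\mathrm{pa}(v)})}\ge\frac{Q_\varepsilon(\mathbf 1_{\mathrm{fa}(v)})-\delta}{Q_\varepsilon(\mathbf 1_{\mathrm{pa}(v)})}\ge\Big(1-\frac{2^d\delta}{\varepsilon}\Big)\varepsilon .$$
This completes the induction. It follows that eventually $M(\mathbf 1)>0$, a contradiction. ∎

### B.2 Proof of Theorem 2

For part (ii), take $k=w(G)$, $P=Q_\varepsilon$ and $\mathcal V=\{X=\mathbf 1\}$, and apply Lemma 4.

For the other parts, define
$$P_\varepsilon(x)=Q_\varepsilon(x)-q_*(-1)^{d-\sum_vx_v}.$$
This is a probability law with $P_\varepsilon(\mathbf 1)=0$, and all its proper margins agree with those of $Q_\varepsilon$. No family equals $V$, because $C_d$ is nontrivial. Lemma 4 therefore gives
$$\rho_G(P_\varepsilon)\ge c\varepsilon.\tag{3}$$

Consider a d-separation statement $X_E\perp\!\!\!\perp X_F\mid X_S$. It holds under $Q_\varepsilon$. If $E\cup F\cup S\ne V$, it also holds exactly under $P_\varepsilon$. Otherwise, choose for each cell $z$ a set $B_z\in\{E\cup S,\,F\cup S\}$, and put
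$$M(x)=Q_\varepsilon(x)\prod_z\Big(1-\frac{q_*}{Q_\varepsilon(z)}\mathbf 1\{x_{B_z}=z_{B_z}\}\Big).$$
This is a function of $x_{E\cup S}$ times a function of $x_{F\cup S}$, so it satisfies the statement. The factor with $z=x$ shows that $M\le Q_\varepsilon-q_*\le P_\varepsilon$. The statement's violation proportion is thus at most
$$1-|M|\le\sum_z\frac{q_*\,Q_\varepsilon(z_{B_z})}{Q_\varepsilon(z)}.\tag{4}$$

*Part (i).* Take $I\subseteq V\setminus\{d\}$ with $k=w(G^-)$. The statements $C_v$ with $v<d$ omit $X_d$, so they hold exactly. For $C_d$, take $B_z=V\setminus\{d\}$. Each term of (4) equals $2q_*$, so $\rho_d\le2^{k+1}\varepsilon^k$.

*Part (iii).* Take $k=w(G)$ and suppose $E\cup F\cup S=V$. Every family lies in $E\cup S$ or in $F\cup S$. Otherwise a vertex of $E$ and a vertex of $F$ would be adjacent or would share a child in $S$, contradicting d-separation.

Given $z$, let $j$ be the number of $v\in I$ with $z_{\mathrm{fa}(v)}=\mathbf 1$. Then $Q_\varepsilon(z)\ge2^{-d}\varepsilon^j$. Choose $B_z$ to contain at least $\lceil j/2\rceil$ of these $j$ families, so that $Q_\varepsilon(z_{B_z})\le2^d\varepsilon^{\lceil j/2\rceil}$. Each of the $2^d$ terms in (4) is at most $4^d\varepsilon^{k-\lfloor j/2\rfloor}\le4^d\varepsilon^{\lceil k/2\rceil}$. ∎

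### B.3 Proof of Theorem 3

If $U$ is a clique, then $N(G^-)\le2^d$ and Theorem 1 applies.

For the converse, I use the following fact about nonnegative vectors $a,b\in\mathbb R^r$:
$$a_ib_j\le1\ \text{ for all }i,j\quad\text{and}\quad\sum_ia_ib_i\le\frac r2\qquad\Longrightarrow\qquad\frac1{r^2}\sum_{i,j}a_ib_j\le\frac9{16}.\tag{5}$$
To prove it, rescale $a$ and $b$ reciprocally so that all entries are at most one. Then $a_i+b_i\le1+a_ib_i$, so $\sum_i(a_i+b_i)\le3r/2$. The inequality of arithmetic and geometric means gives (5).

Let $u<u'$ be nonadjacent vertices of $U$, and let $t<d$ be a vertex that is not a parent of $d$. Let $X_u$ and $X_{u'}$ be independent and uniform on $r\ge2$ values. Variables not specified below are constant.

*Case 1: $t\in\{u,u'\}$.* Set $X_d=\mathbf 1\{X_u=X_{u'}\}$. Under a Markov measure $M\le P$, the statement $C_{u'}$ gives $M(X_u=i,X_{u'}=j)=a_ib_j/r^2$ with $a_ib_j\le1$. By $C_d$, the variable $X_d$ is independent of $X_t$ given the other member of the pair. If $a_ib_i>0$ for some $i$, this forces $X_t=i$ throughout the support of $M$, so $|M|\le1/r\le1/2$. Otherwise, (5) gives $|M|\le9/16$.

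*Case 2: $t\notin\{u,u'\}$.* Let $X_t$ be an independent fair bit, and set $X_d=X_t\mathbf 1\{X_u=X_{u'}\}$. Let $M\le P$ be Markov. By $C_d$, on each event $\{X_u=X_{u'}=i\}$ the measure $M$ gives zero mass to at least one value of $X_t$.

If $t\notin\mathrm{pa}(u')$, then $X_u$ and $X_{u'}$ are independent under $M$, and (5) gives $|M|\le9/16$. If $t\in\mathrm{pa}(u')$, they are independent given $X_t$. For one value of $X_t$, at least half of the diagonal cells have zero mass. Applying (5) to that half of the population gives $|M|\le\frac12+\frac9{32}<\frac45$.

In both cases $\rho_G\ge1/5$. Also, $\rho_v=0$ for $v<d$, because $X_1,\dots,X_{d-1}$ are independent. Removing the event $\{X_u=X_{u'}\}$ makes $X_d$ constant, so $\rho_d\le1/r$. Since $r$ is arbitrary, the theorem follows. ∎

## Appendix C. Results for the Standard Scenarios

For the lower bounds in Propositions 1 and 2, put $\varepsilon=\sqrt{k\theta}\le1/2$. Let $\pi$ be the law on $\{0,\dots,k\}$ that gives probability $\varepsilon/k$ to each nonzero value. Two independent draws from $\pi$ are equal and nonzero with probability $\theta$.

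### C.1 Proof of Proposition 1

Order the variables as $e(L),L,A,R$. Give $L$ and $A$ the parent $e(L)$, and give $R$ the parents $e(L)$ and $L$. The statement for $A$ is the balancing property $A\perp\!\!\!\perp L\mid e(L)$, which holds exactly. The statement for $R$ has violation proportion at most $\theta$. Here $w(G^-)=2$, and the clique $\{e(L),L\}$ gives $N(G^-)\le k+1$. Since $C_G$ implies $A\perp\!\!\!\perp R\mid e(L)$, Theorem 1 gives the upper bound.

For the lower bound, draw $A$ and $L$ independently from $\pi$, so that $e(L)$ is constant. Let all of a unit's potential outcomes equal $L\mathbf 1\{A\ne L\}$, where $A$ is its natural treatment, and identify $R$ with this value. Outside the event $\{A=L\ne0\}$ we have $R=L$. Unconfoundedness given $L$ therefore fails for a proportion at most $\theta$.

For each $i\ge1$, $P(A=i,R=i)=0$. A product measure below the law of $(A,R)$ must therefore omit $\{A=i\}$ or $\{R=i\}$. Each of these events has probability at least $\varepsilon/(2k)$. At least $k/2$ omitted events concern the same variable, and they are disjoint. The lost mass is at least $\varepsilon/4$. ∎

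### C.2 Proof of Proposition 2

Order the variables as $R,L_1,A_1,\dots,L_T,A_T$. Give $L_t$ all its predecessors as parents, and give $A_t$ all its predecessors except $R$. The nontrivial statements $C_v$ are those of sequential ignorability. The graph $G^-$ is not complete, and it is covered by the chains $R\prec L_1\prec\dots\prec L_T$ and $A_1\prec\dots\prec A_{T-1}$. Thus $w(G^-)=2$. The first chain is a clique, so $N(G^-)\le2^{T-1}$. Theorem 1 gives the upper bound.

For the lower bound, take constant covariates. Code $B=(A_1,\dots,A_{T-1})$ by $\{0,\dots,k\}$, and code $k+1$ distinct values of $R$ in the same way. Draw $B$ and $R$ independently from $\pi$, and set $A_T=\mathbf 1\{B=R\ne0\}$. The first $T-1$ statements hold exactly. The last holds outside $\{A_T=1\}$, an event of probability $\theta$.

Under a Markov measure $M\le P$, we have $B\perp\!\!\!\perp R$ and $A_T\perp\!\!\!\perp R\mid B$. If $M(B=i)>0$ and $M(R=i)>0$ for some $i\ge1$, these statements force $R=i$ throughout the support of $M$. In that case $1-|M|\ge1/2\ge\varepsilon$.

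Otherwise, for every $i\ge1$, $M$ omits $\{B=i\}$ or $\{R=i\}$. Choose one omitted event for each $i$. The chosen events concerning $B$ and those concerning $R$ have total probabilities $\alpha$ and $\beta$, with $\alpha+\beta=\varepsilon$. By independence, the lost mass is at least $\alpha+\beta-\alpha\beta\ge3\varepsilon/4$. ∎

### C.3 Proof of Proposition 3

The statements involving only treatments hold exactly. The separate analysis therefore requires only a component of mass at least $1-\theta$ in which $A\perp\!\!\!\perp R$. The joint analysis also requires the treatments to be independent in that component.

Suppose the component gives positive mass to both $\{A=\mathbf 1\}$ and $\{A=\mathbf 0\}$. Consistency and independence force $Y(\mathbf 1)=1$ and $Y(\mathbf 0)=0$ throughout it. Hence $\tau\ge1-2\theta$, which is positive for $\theta<1/2$.

In the separate analysis, emptying either treatment cell costs at least $\varepsilon^T$. In the joint analysis, a treatment cell is empty only if some $A_t$ is constant on the component, which costs at least $\varepsilon$. Both numbers are at most $1/2$, so they are lower bounds on the respective robustness values.

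For attainment, let $Y(\mathbf 1)=Y(\mathbf 0)=\mathbf 1\{A=\mathbf 1\}$, and let all other potential outcomes be zero. This reproduces the data and has $\tau=0$. The selector $H=\mathbf 1\{A=\mathbf 1\}$ is valid for the separate analysis and has probability $\varepsilon^T$. The selector $H=A_1$ is valid for the joint analysis and has probability $\varepsilon$. ∎

## Appendix D. Statistical Inference

*Proof of Theorem 4.* Let $M\le P'$ attain $\rho_G(P')$. Then $\Delta(M,P)\le h^2(P,P')$, so Lemma 3 gives $\rho_G(P)\le\rho_G(P')+\omega_G(h^2(P,P'))$. Exchanging the two laws proves the first claim.

The empirical law satisfies
$$\mathbb E\,h^2(\hat P_n,P)\le\sum_{x:\,P(x)>0}\frac{\mathbb E(\hat P_n(x)-P(x))^2}{P(x)}\le\frac Dn .$$
Since $\omega_G$ is concave, Jensen's inequality gives the risk bound. Markov's inequality gives the coverage statement.

For the lower bound, use two values of each variable, and take $Q_\varepsilon$ and $P_\varepsilon$ from Appendix B with $k=w=w(G)$ and $\varepsilon=\frac12n^{-1/w}$. Their total variation distance is $2^{d-1}q_*=1/(2n)$. The laws of the two samples are thus at distance at most $1/2$. We have $\rho_G(Q_\varepsilon)=0$, and (3) gives $\rho_G(P_\varepsilon)\ge c\varepsilon$. By Le Cam's two-point argument, every estimator satisfies
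$$\mathbb E_{Q_\varepsilon}|\hat\rho|+\mathbb E_{P_\varepsilon}|\hat\rho-\rho_G(P_\varepsilon)|\ge\rho_G(P_\varepsilon)\sum\min\{Q_\varepsilon^{\otimes n},P_\varepsilon^{\otimes n}\}\ge\frac{c\varepsilon}{2}.$$
One of the two risks is therefore at least $cn^{-1/w}/8$. ∎

Finally, suppose only $X_O$ is observed, and let $\rho^O_G(P_O)$ be the minimum of $\rho_G(P)$ over laws with margin $P_O$. Given a minimizer $P$ and another margin $P'_O$, define $P'=P'_O\cdot P(\cdot\mid x_O)$, choosing the conditional law arbitrarily on null cells. Then $h^2(P,P')=h^2(P_O,P'_O)$. The continuity bound, and with it the risk and coverage bounds, therefore hold for $\rho_G^O$, with $D$ the number of observed cells.
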